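\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\R{{\mathbb R}}
\def\X{{\mathbb X}}
\def\H{{\mathcal H}}
\def\K{{\mathcal K}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The radius of convergence for optimization\\ with the bilinear Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimization methods based on the bilinear Hessian need no line search, but they must be started near a minimum. Carlsson, Nikitin, Troedsson and Wendt proved that Gradient Descent with Newton's step length converges in some ball around a nondegenerate minimum. In this work we find the optimal ball. Its radius is $2\mu/(3M)$, where $\mu$ is the least eigenvalue of the Hessian at the minimum and $M$ is the Lipschitz constant of the Hessian, and there is a corresponding sharp formula for general $C^2$ functions. In particular the radius is independent of the condition number. We prove that the same radius is valid, and optimal, for Quasi-Newton schemes with any number of inner conjugate gradient steps. For Gradient Descent it is also valid around non-isolated minima. Daniel's Conjugate Gradient method behaves differently: we prove that it converges on an explicit sublevel set, but that it has no radius of convergence independent of the condition number.
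\end{abstract}

\section{Introduction}

In large scale optimization the Hessian matrix can rarely be stored, whereas its action on a few vectors is often cheap to compute. Carlsson, Nikitin, Troedsson and Wendt \cite{CNTW} showed how to obtain this action from Taylor expansions, and used it to implement Gradient Descent (BH-GD), Daniel's Conjugate Gradient method (BH-CG), a Quasi-Newton scheme with a truncated inner loop (BH-QN), and Newton's method (BH-N). None of these evaluates the objective functional, so nothing protects them from a poor starting point. It is therefore important to know how good the starting point has to be.

To be concrete, let $\hat x$ be a local minimum of $f$ at which the Hessian has its spectrum in $[\mu,L]$ with $\mu>0$, set $\kappa=L/\mu$, and suppose that the Hessian is $M$-Lipschitz. Newton's method converges whenever
\begin{equation}\label{ball}
\|x_0-\hat x\|<\frac{2\mu}{3M},
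\end{equation}
and the constant is optimal \cite{Rhe,TW}. For BH-GD, the convergence theorem of \cite{CNTW} (Theorem 3 there) gives linear convergence in some ball around $\hat x$. The ball obtained in its proof shrinks to a point as $\kappa\to\infty$, since the error of the quadratic model is compared with the small progress made in one step. This is a serious restriction in imaging, where $\kappa$ tends to be very large. Local convergence of BH-CG is left as an open question in \cite{CNTW}.

In this work we show that BH-GD converges in the whole ball \eqref{ball}. So does BH-QN, no matter when its inner loops are stopped, and the radius is optimal for all of these methods (Theorem \ref{t1}). The theorem is proved for a general modulus of continuity, and hence covers every functional treated in \cite[Theorem 3]{CNTW}. Its main ingredient is an inequality for the Euclidean distance between a conjugate gradient iterate and an \emph{arbitrary} point. For BH-GD we can moreover drop strong convexity and allow a continuum of minima, as occurs in phase retrieval, with no loss in \eqref{ball} (Theorem \ref{t2}). Finally we prove local convergence of BH-CG (Theorem \ref{t3}), and show that it is the only one of the four methods whose worst case radius tends to zero as $\kappa\to\infty$ (Theorem \ref{t4}).

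Section \ref{sec:taylor} contains our assumptions and an extremal example, and Section \ref{sec:methods} recalls the algorithms. In Section \ref{sec:local} we discuss earlier convergence results and then state and prove ours. Section \ref{sec:conc} lists what remains open.

\section{Taylor's formula with a modulus of continuity}\label{sec:taylor}

Let $\X$ be a finite dimensional real inner product space; complex spaces are included by taking the real part of the inner product. As in \cite{CNTW}, $\H|_x$ denotes the bilinear Hessian of $f$ at $x$ and $H|_x$ the Hessian operator, so that $\H|_x(u,v)=\langle H|_xu,v\rangle$. For a positive definite operator $H$ we write $\|u\|_H^2=\langle Hu,u\rangle$.

\subsection{Moduli and the radius $R$}

\begin{definition}
A \emph{modulus} is a continuous, strictly increasing, unbounded and subadditive function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We associate to it the averages
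$$\bar\omega(r)=\int_0^1\omega(tr)\,dt,\qquad \tilde\omega(r)=\int_0^2\Big(1-\frac t2\Big)\omega(tr)\,dt.$$
Given $\mu>0$, we let $R$ be the unique solution of
\begin{equation}\label{R}
\omega(R)+\bar\omega(R)=\mu.
\end{equation}
\end{definition}

For $\omega(t)=Mt$ we get $R=2\mu/(3M)$. In general
\begin{equation}\label{omegas}
\omega/2\le\bar\omega\le\tilde\omega\le2\omega.
\end{equation}
The first inequality follows by integrating $\omega(r)\le\omega(tr)+\omega((1-t)r)$, and the last one from $\omega(2r)\le2\omega(r)$. The middle one holds since
$$\int_1^2\Big(1-\frac t2\Big)\omega(tr)\,dt\ge\frac{\omega(r)}4\ge\int_0^1\frac t2\,\omega(tr)\,dt.$$

\begin{assumption}\label{a1}
We have $f\in C^2(\X)$ and $\nabla f|_{\hat x}=0$. The spectrum of $H|_{\hat x}$ lies in $[\mu,L]$, where $\mu>0$, and
\begin{equation}\label{mod}
\big\|H|_x-H|_y\big\|\le\omega(\|x-y\|)
\end{equation}
for all $x,y$ in the open ball $B$ with center $\hat x$ and radius $R$. We set $\kappa=L/\mu$.
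\end{assumption}

Every $C^2$ functional satisfies this, for some modulus, at every local minimum where its Hessian is positive definite. Indeed, let $\omega_0$ be the modulus of continuity of the Hessian on the closed unit ball around $\hat x$, and take $\omega(t)=\omega_0(t)+\mu t$, which gives $R<1$.

For $x,x+v\in B$, Taylor's formula with integral remainder and \eqref{mod} yield
\begin{align}
\big\|\nabla f|_{x+v}-\nabla f|_x-H|_xv\big\|&\le\bar\omega(\|v\|)\|v\|,\label{T1}\\
\big|f(x+v)-f(x)-\langle\nabla f|_x,v\rangle-\tfrac12\H|_x(v,v)\big|&\le\tfrac12\tilde\omega(\|v\|/2)\|v\|^2.\label{T2}
\end{align}
By \eqref{R} and \eqref{omegas} we have $\omega(R)\le2\mu/3$. Hence, if $r<R$ and $m=\mu-\omega(r)$, then $m>\mu/3$ and $L+\omega(r)\le5L/3$, so
\begin{equation}\label{spec}
mI\preceq H|_x\preceq5\kappa mI\qquad\text{for }\|x-\hat x\|\le r.
\end{equation}

\subsection{An example}\label{sec:ex}

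The following adapts to a general modulus the usual extremal example for Newton's method, cf.~\cite{TW,Huang}. Define the even function $\varphi$ on $\R$ by $\varphi(0)=\varphi'(0)=0$ and
$$\varphi''(t)=\bar\omega(R)+\omega\big(\max(R-|t|,0)\big).$$
Then $\varphi''(0)=\mu$, and $|\varphi''(s)-\varphi''(t)|\le\omega(|s-t|)$ by subadditivity. Thus $f(t,v)=\varphi(t)+\frac L2\|v\|^2$ satisfies Assumption \ref{a1} on $\R\times\R^{n-1}$, for any $n\ge1$ and $L\ge\mu$. We note that
\begin{equation}\label{cycle}
\varphi'(R)=2R\,\bar\omega(R)=2R\,\varphi''(R).
\end{equation}

\section{Optimization methods}\label{sec:methods}

We write $g_k=\nabla f|_{x_k}$, $H_k=H|_{x_k}$ and $\H_k=\H|_{x_k}$. All methods stop if $g_k=0$, in which case the sequence is continued as a constant. Given a direction $s_k$, Newton's step length is
\begin{equation}\label{alpha}
x_{k+1}=x_k+\alpha_ks_k,\qquad\alpha_k=-\frac{\langle g_k,s_k\rangle}{\H_k(s_k,s_k)}.
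\end{equation}

\subsection{Gradient Descent and Quasi-Newton methods}

Let $\K_j(H,g)=\operatorname{span}(g,Hg,\dots,H^{j-1}g)$. Applied to $Hu=g$ and started at zero, $j$ steps of the linear conjugate gradient method produce the minimizer over $\K_j(H,g)$ of
\begin{equation}\label{phi}
\phi(u)=\tfrac12\langle Hu,u\rangle-\langle g,u\rangle.
\end{equation}
Let $d_k$ be this minimizer for $H=H_k$, $g=g_k$ and $j=j_k\ge1$. Since $\langle g_k,d_k\rangle=\H_k(d_k,d_k)$, the rule \eqref{alpha} with $s_k=-d_k$ becomes
\begin{equation}\label{QN}
x_{k+1}=x_k-d_k.
\end{equation}
This is BH-QN, also known as the truncated Newton method. The choice $j_k=1$ is BH-GD and the choice $j_k=\dim\X$ is BH-N. We put no restriction on the numbers $j_k$, so every stopping rule for the inner loop is allowed.

\subsection{The Conjugate Gradient method}

BH-CG combines \eqref{alpha} with the directions
\begin{equation}\label{dir}
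s_0=-g_0,\qquad s_{k+1}=-g_{k+1}+\beta_ks_k,
\end{equation}
where $\beta_k$ is given by Daniel's rule \cite{Dan1},
\begin{equation}\label{beta}
\beta_k=\frac{\H_{k+1}(g_{k+1},s_k)}{\H_{k+1}(s_k,s_k)}.
\end{equation}
If $g_{k+1}$ is parallel to $s_k$, these formulas give $s_{k+1}=0$. In that case, and only then, we restart with $s_{k+1}=-g_{k+1}$.

\smallskip{\sc Example (continued).\quad}
At $(\pm R,0)$ the gradient is an eigenvector of the Hessian, so all four methods reduce to Newton's method for $\varphi$. By \eqref{cycle} they alternate forever between $(R,0)$ and $(-R,0)$.\hfill$\diamond$

\section{Local convergence results}\label{sec:local}

The optimal radius for Newton's method is due to Rheinboldt \cite{Rhe} and Traub and Wo\'zniakowski \cite{TW}; see \cite{Huang} for H\"older continuous derivatives. The theory of inexact Newton methods \cite{DES,FG} gives convergence when the relative residual of the inner loop is kept below a tolerance, with a radius that decreases as the tolerance grows. It does not cover \eqref{QN}, since one conjugate gradient step can increase the residual by a factor of order $\sqrt\kappa$. The bounds for a prescribed number of inner steps in \cite{BBN} require that number to be large in terms of $\kappa$. Closest in spirit to our approach is the work of Hanke \cite{Hanke} on ill-posed equations, which also rests on a decrease of the Euclidean error. There, conjugate gradients are applied to the normal equations and are stopped by a residual test.

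For BH-GD, besides \cite{CNTW}, Smee, Roosta and Wright \cite[Theorem 3.6]{SRW} prove linear convergence from sufficiently close starting points. Their explicit condition for a full step to be accepted is $\|g_k\|\lesssim\mu^2/M$, which corresponds to a radius of order $\mu/(\kappa M)$. Rebjock and Boumal \cite{RB} prove local linear convergence of trust regions with Cauchy steps near non-isolated minima. Cubic regularization leads to global guarantees with a few Hessian-vector products per step, see \cite{Tup}, but changes the algorithm. We know of no earlier determination of the radius for BH-GD or BH-QN.

Local convergence of BH-CG was claimed by Daniel \cite{Dan2}. Cohen \cite{Cohen} later found errors in Daniel's work, and his own theorem assumes restarts and exact line searches; see the account in \cite[Section 6]{CNTW}. Our proof below is independent of these papers.

\subsection{Gradient Descent and Quasi-Newton methods}

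\begin{theorem}\label{t1}
Let Assumption \ref{a1} hold, let $r=\|x_0-\hat x\|<R$ and set $\eta=\bar\omega(r)/(\mu-\omega(r))<1$. Then the iteration \eqref{QN} is well defined and converges to $\hat x$, for every sequence $j_k\ge1$. More precisely:
\begin{itemize}
\item[$i)$] For all $k$,
$$\|x_{k+1}-\hat x\|^2\le\Big(\eta^2+(1-\eta^2)\Big(1-\frac1{5\kappa}\Big)^{j_k}\Big)\|x_k-\hat x\|^2.$$
\item[$ii)$] There are $c\in(0,1)$ and $C>0$, depending only on $\eta$, such that
$$f(x_k)-f(\hat x)\le C\big(f(x_0)-f(\hat x)\big)\prod_{i<k}\Big(1-c\min\big(1,j_i^2/\kappa\big)\Big).$$
\item[$iii)$] The radius $R$ is optimal. For every $\omega$, $\mu\le L$ and $\X\neq\{0\}$, there is an $f$ satisfying Assumption \ref{a1} and an $x_0$ with $\|x_0-\hat x\|=R$ from which \eqref{QN} converges for no sequence $(j_k)$.
\end{itemize}
\end{theorem}

By $ii)$, with $j_k=\lceil\sqrt\kappa\rceil$ the objective gap is reduced by a factor $\epsilon$ after $O(\sqrt\kappa\log(1/\epsilon))$ applications of the Hessian operator, counted from the first step and from any point of $B$. The implied constant depends only on $\eta$.

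The proof relies on the following inequality. For $j=1$ it is the familiar three-point estimate for a gradient step, and its form is modeled on the evolution variational inequality for gradient flows \cite{AGS}.

\begin{proposition}\label{p1}
Let $H\succeq mI$ be symmetric, where $m>0$, and suppose that $\K=\K_j(H,g)$ has dimension $j\ge1$. Let $d$ minimize \eqref{phi} over $\K$, let $\theta_1\le\dots\le\theta_j$ be the eigenvalues of the compression of $H$ to $\K$, and set $p(\lambda)=\prod_i(1-\lambda/\theta_i)$. Then
\begin{equation}\label{EVI}
\|u-d\|^2\le p(m)\|u\|^2+\frac{2(1-p(m))}{m}\big(\phi(u)-\phi(d)\big)\qquad\text{for all }u\in\X.
\end{equation}
\end{proposition}

\begin{proof}
Let $J$ be the compression and write $p(\lambda)=1-\lambda q(\lambda)$, where $q$ has degree $j-1$. Since $p(J)=0$ and $J^ig=H^ig$ for $i<j$, we have $d=J^{-1}g=q(H)g$. Set $\tau=q(m)=(1-p(m))/m$. All $\theta_i$ are at least $m$, so $0\le p(m)\le1-m/\theta_1$ and hence $\tau\theta_1\ge1$.

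Let $D(u)$ be the right side of \eqref{EVI} minus the left side. Expanding, we find
$$D(u)=\tau\langle(H-mI)u,u\rangle-2\langle\tau g-d,u\rangle+D(0),$$
so $D$ is convex. Polynomial division gives
$$\tau g-d=\big(q(m)I-q(H)\big)g=(H-mI)v$$
for some $v\in\K$. The gradient of $D$ thus vanishes at $v/\tau$, which means that $D$ attains its minimum over $\X$ at a point of $\K$. For $u\in\K$ we have
$$2(\phi(u)-\phi(d))=\langle J(u-d),u-d\rangle\ge\theta_1\|u-d\|^2,$$
and therefore $D(u)\ge p(m)\|u\|^2+(\tau\theta_1-1)\|u-d\|^2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Part $iii)$ is the example of Section \ref{sec:ex}. For the rest we assume that $\hat x=0$ and $f(0)=0$, and set $m=\mu-\omega(r)$. Consider one step $x_+=x-d$, with $j$ inner iterations, from a point with $0<\|x\|\le r$. Write $g=\nabla f|_x$, $H=H|_x$ and $y=H^{-1}g$. By \eqref{T1} with $v=-x$ we have $\|Hx-g\|\le\eta m\|x\|$, so \eqref{spec} gives
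\begin{equation}\label{newt}
m\|x-y\|^2\le\|x-y\|_H^2\le\eta^2m\|x\|^2\le\eta^2\|x\|_H^2.
\end{equation}
Since $y$ minimizes $\phi$ over $\X$, we have $2(\phi(x)-\phi(d))\le\|x-y\|_H^2$. Proposition \ref{p1}, with $u=x$ and with $\dim\K_j(H,g)$ in place of $j$, now yields
\begin{equation}\label{contr}
\|x_+\|^2\le\big(\eta^2+(1-\eta^2)p(m)\big)\|x\|^2.
\end{equation}
If $\dim\K_j(H,g)=j$, then $p(m)\le(1-1/(5\kappa))^j$ by \eqref{spec}. Otherwise $\K_j(H,g)$ is invariant under $H$, so $d=y$ and $\|x_+\|\le\eta\|x\|$ by \eqref{newt}. By induction, the iterates stay in the closed ball of radius $r$ and $i)$ holds.

Near the boundary of $B$ the value of $f$ may increase, so for $ii)$ we use
$$W(x)=f(x)+\Lambda m\|x\|^2,\qquad\Lambda=\frac{64}{1-\eta^2}.$$
We have $\|d\|\le2\|x\|\le2r$, and $\tilde\omega(r)\le4\bar\omega(r)\le4m$ by \eqref{omegas}. As $\langle g,d\rangle=\|d\|_H^2$, \eqref{T2} gives
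$$f(x_+)\le f(x)-\tfrac12\|d\|_H^2+2m\|d\|^2.$$
If $\theta_1\ge8m$, the last term is at most $\frac14\|d\|_H^2$. If $\theta_1<8m$, then $1-p(m)\ge1/8$, and \eqref{contr} shows that
$$2m\|d\|^2\le8m\|x\|^2\le\Lambda m\big(\|x\|^2-\|x_+\|^2\big).$$
In both cases $W(x_+)\le W(x)-\frac14\|d\|_H^2$.

By \eqref{spec}, the classical Chebyshev bound for conjugate gradients \cite[Section 6.11]{Saad} reads $\|y-d\|_H\le\|y\|_H/T_j\big(\frac{5\kappa+1}{5\kappa-1}\big)$, where $T_j$ is the Chebyshev polynomial of degree $j$. Set $a=\min(1,j^2/\kappa)$. Since $T_j(1+t)\ge1+j^2t$ for $t\geq 0$, the denominator is at least $1+2a/5$. Together with \eqref{newt} this gives
$$\|d\|_H^2=\|y\|_H^2-\|y-d\|_H^2\ge\frac a4\|y\|_H^2\ge\frac a4(1-\eta)^2\|x\|_H^2.$$
By convexity $f(x)\le\langle g,x\rangle\le2\|x\|_H^2$, so $W(x)\le(2+\Lambda)\|x\|_H^2$. Hence $W(x_+)\le(1-ca)W(x)$ with $c=(1-\eta)^2/(16(2+\Lambda))$. Finally $f(x)\ge\frac m2\|x\|^2$ implies $f\le W\le(1+2\Lambda)f$ along the iterates, and $ii)$ follows with $C=1+2\Lambda$.
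\end{proof}

\subsection{Gradient Descent near non-isolated minima}

If $f$ has a continuous symmetry, such as a global phase, its Hessian is singular at the minima and is typically indefinite arbitrarily close to them. We then replace strong convexity by quadratic growth. For $C^2$ functionals this is equivalent to a local Polyak--{\L}ojasiewicz inequality \cite{RB}.

\begin{theorem}\label{t2}
Let $f\in C^2(\X)$, let $\mu>0$ and let $S$ be a nonempty closed set of local minima of $f$. Suppose for each $\hat x\in S$ that $\|H|_{\hat x}\|\le L$ and
$$f(x)\ge f(\hat x)+\big(\tfrac\mu2-o(1)\big)\dist(x,S)^2\qquad\text{as }x\to\hat x.$$
Suppose also that \eqref{mod} holds on $U=\{x:3\bar\omega(\dist(x,S))<\mu\}$. Then, for every $x_0\in U$, BH-GD is well defined and converges linearly to a point of $S$. With $b=\bar\omega(\dist(x_0,S))$ we have
$$\dist(x_{k+1},S)^2\le\Big(1-\frac{\mu-3b}{L+2b}\Big)\dist(x_k,S)^2.$$
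\end{theorem}

For $\omega(t)=Mt$ the condition $x_0\in U$ reads $\dist(x_0,S)<2\mu/(3M)$, which is optimal by the example.

\begin{proof}
Let $x\notin S$ satisfy $\dist(x,S)\le\dist(x_0,S)$, let $\hat x$ be a nearest point in $S$, and set
$$u=x-\hat x,\qquad A=H|_{\hat x},\qquad G=\int_0^1H|_{\hat x+tu}\,dt,\qquad H=H|_x.$$
Then $A\succeq0$ and $g:=\nabla f|_x=Gu$. Since $\dist(\hat x+tu,S)=t\|u\|$ for $0\le t\le1$, the growth condition gives $\langle Au,u\rangle\ge\mu\|u\|^2$. By \eqref{mod}, both $\|G-A\|$ and $\|G-H\|$ are at most $b$. In particular
$$\gamma:=\langle g,u\rangle\ge(\mu-b)\|u\|^2>0.$$
Set $\lambda=\|g\|^2/\gamma$ and $z=g-\lambda u$. Then $z$ is orthogonal to $g=Gu$, so
$$\|g\|^2+\|z\|^2=\lambda^2\|u\|^2,\qquad\langle Gg,g\rangle=\lambda^2\gamma+\langle Gz,z\rangle\ge\lambda^2\gamma-b\|z\|^2.$$
It follows that
$$\langle Hg,g\rangle\ge\langle Gg,g\rangle-b\|g\|^2\ge\lambda^2(\gamma-b\|u\|^2)\ge\lambda^2\gamma\,\frac{\mu-2b}{\mu-b}>0.$$
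Hence the step length $\alpha=\|g\|^2/\langle Hg,g\rangle$ is well defined and $\alpha\|g\|^2\le\gamma(\mu-b)/(\mu-2b)$. Also $\alpha\ge1/\|H\|\ge1/(L+2b)$, and so
$$\|u-\alpha g\|^2\le\|u\|^2-\alpha\gamma\,\frac{\mu-3b}{\mu-2b}\le\Big(1-\frac{\mu-3b}{L+2b}\Big)\|u\|^2.$$
This proves the estimate by induction. It also shows that $\|x_{k+1}-x_k\|\le2\dist(x_k,S)$, so the steps decay geometrically and $x_k$ converges to a point of $S$.
\end{proof}

A second inner step can already be harmful in this setting, cf.~the discussion of Newton's method in \cite{RB}. For $f(s,t)=\frac12(1+s^2)t^2$, at any point with $3s^2=1$ and $t\neq0$, the gradient is not in the range of the Hessian and $\phi$ is unbounded below on $\K_2=\R^2$.

\subsection{The Conjugate Gradient method}

Let $R_*$ solve $\omega(R_*)+\tilde\omega(R_*)=\mu$. By \eqref{omegas} we have $R_*\le R$. Set
$$\psi(r)=\int_0^r(r-t)(\mu-\omega(t))\,dt.$$

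\begin{theorem}\label{t3}
Let Assumption \ref{a1} hold, and suppose that $\|x_0-\hat x\|<R_*$ and $f(x_0)-f(\hat x)<\psi(R_*)$. Then BH-CG is well defined, $f(x_k)$ is nonincreasing, and
$$\limsup_{k\to\infty}\|x_k-\hat x\|^{1/k}\le\frac{\kappa-1}{\kappa+1}.$$
\end{theorem}

The rate is that of steepest descent. Note that the $s_k$ need not be descent directions, so that a single step may make no progress. We therefore estimate two steps at a time.

\begin{proof}
Let $\hat x=0$ and $f(0)=0$. Taylor's formula at $0$ gives $f(x)\ge\psi(\|x\|)$ on $B$. Choose $r<R_*$ with $\|x_0\|<r$ and $f(x_0)<\psi(r)$, and set $m=\mu-\omega(r)$ and $\tilde\eta=\tilde\omega(r)/m<1$. Write $f_k=f(x_k)$, $v_k=\alpha_ks_k$ and
$$\delta_k=\|v_k\|_{H_k}=|\langle g_k,s_k\rangle|/\|s_k\|_{H_k},$$
so that $\langle g_k,v_k\rangle=-\delta_k^2$. Suppose that $\|x_k\|<r$ and $f_k<\psi(r)$. For $t\in[0,1]$ with $\|x_k+tv_k\|\le r$, \eqref{T2} gives
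$$f(x_k+tv_k)\le f_k-t\delta_k^2+\frac{t^2}2(1+\tilde\eta)\delta_k^2\le f_k-\frac t2(1-\tilde\eta)\delta_k^2.$$
Thus the segment cannot meet the sphere of radius $r$, on which $f\ge\psi(r)$. By induction, all iterates lie inside this sphere and $f_k-f_{k+1}\ge\frac12(1-\tilde\eta)\delta_k^2$. In particular $\delta_k\to0$, and so $\epsilon_k:=\bar\omega(\|v_k\|)/m\to0$.

By \eqref{alpha} we have $\langle g_k+H_kv_k,s_k\rangle=0$, so \eqref{T1} gives $|\langle g_{k+1},s_k\rangle|\le\epsilon_k\delta_k\|s_k\|_{H_{k+1}}$. By \eqref{beta}, the decomposition $g_{k+1}=\beta_ks_k-s_{k+1}$ is orthogonal with respect to $\H_{k+1}$. Hence
$$\|g_{k+1}\|^2\le\epsilon_k\delta_k\|\beta_ks_k\|_{H_{k+1}}+\delta_{k+1}\|s_{k+1}\|_{H_{k+1}}\le\big(\epsilon_k^2\delta_k^2+\delta_{k+1}^2\big)^{1/2}\|g_{k+1}\|_{H_{k+1}},$$
that is,
\begin{equation}\label{two}
\epsilon_k^2\delta_k^2+\delta_{k+1}^2\ge\frac{\|g_{k+1}\|^4}{\H_{k+1}(g_{k+1},g_{k+1})}.
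\end{equation}
At a restart the right side equals $\delta_{k+1}^2$, so \eqref{two} holds then as well. It follows that $g_k\to0$ and hence $x_k\to0$.

For the rate we may assume that the method does not stop. Set $q_0=(\kappa-1)^2/(\kappa+1)^2$. By the Kantorovich inequality and $H_k\to H|_0$, the right side of \eqref{two} is at least
$$(1-q_0-o(1))\langle H_{k+1}^{-1}g_{k+1},g_{k+1}\rangle=(1-q_0-o(1))\,2f_{k+1}.$$
By \eqref{T2}, $\delta_k^2=(2+o(1))(f_k-f_{k+1})$. Thus \eqref{two} gives $f_{k+2}\le q_0f_{k+1}+o(1)f_k$. For any $q>q_0$ the last coefficient is eventually below $q(q-q_0)$, and induction gives $f_k=O(q^k)$. Since $f_k\ge\frac m2\|x_k\|^2$, we are done.
\end{proof}

{\sc Example (continued).\quad}
For $\omega(t)=Mt$ we have $R_*=3\mu/(5M)$ and $\psi(R_*)=\frac{18}{125}\mu^3/M^2$. So BH-CG converges on the connected component containing $\hat x$ of
$$\Big\{x:\ f(x)-f(\hat x)<\tfrac{18}{125}\,\mu^3/M^2\Big\}.$$
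The cycle in the example has $\varphi(R)=\frac{14}{81}\mu^3/M^2$. The best constant therefore lies between $0.144$ and $0.173$.\hfill$\diamond$

\subsection{The Conjugate Gradient method has no uniform radius}

In the Lipschitz case, the sublevel set above contains a ball with radius of order $\mu/(\sqrt\kappa M)$. We now show that the dependence on $\kappa$ cannot be removed.

\begin{theorem}\label{t4}
Let $r,\rho,M>0$. There is a smooth strongly convex functional $F$ on $\R^5$, with minimum at $0$, Hessian $\succeq I$ at $0$ and $M$-Lipschitz Hessian, and a starting point of norm less than $r$, for which some iterate of BH-CG has norm greater than $\rho$.

Consequently, for every modulus $\omega$ and all $\mu,r>0$, there is an $f$ satisfying Assumption \ref{a1} for some $L$, and an $x_0$ with $\|x_0-\hat x\|<r$, from which BH-CG does not converge to $\hat x$.
\end{theorem}

The proof consists of three propositions. We first find a potential in which a frictionless particle travels far from the minimum, by a classical $n:1$ resonance. Adding two variables, we reproduce this motion by \eqref{alpha} and \eqref{dir} with freely chosen $\beta_k$. Adding one more variable, we make Daniel's rule imitate these coefficients.

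\begin{proposition}\label{p2}
Let $a,\rho,M>0$ and $z_0=(a,a)$. There is a smooth $V$ on $\R^2$ with minimum $V(0)=0$ and the following properties. Its Hessian is bounded and $M$-Lipschitz, is $\succeq\frac12I$ everywhere and is $\succeq I$ at $0$. Near $z_0$, $V$ is a quadratic polynomial. The solution of
\begin{equation}\label{particle}
\ddot z=-\nabla V|_z,\qquad z(0)=z_0,\quad\dot z(0)=0
\end{equation}
satisfies $\|z(T)\|>\rho$ for some $T>0$.
\end{proposition}

\begin{proof}
We use the first order averaging theorem \cite[Chapter 2]{SVM}. It states that if $\Phi(t,u)$ is smooth and periodic in $t$, with mean $\bar\Phi(u)$, and $du/d\tau=\bar\Phi(u)$ has a solution $u(\tau)$ on $[0,\tau_0]$, then the solution of $\dot u=\delta\Phi(t,u)$ with the same initial value differs from $u(\delta t)$ by $O(\delta)$ for $0\le t\le\tau_0/\delta$.

Fix an integer $n\ge2$ with $na/2>\rho$, set $Q=(n^2+1)a^2$, and let $\chi\in C_c^\infty(\R^2)$ equal $1$ for $\|z\|\le2\sqrt Q$. Take
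$$V(z)=\tfrac12(n^2z_1^2+z_2^2)+2^n\delta\,z_1z_2^n\chi(z).$$
Introduce $u_1=(z_1-i\dot z_1/n)e^{-int}$ and $u_2=(z_2-i\dot z_2)e^{-it}$, so that $z_1=\operatorname{Re}(u_1e^{int})$ and $z_2=\operatorname{Re}(u_2e^{it})$. For $|u_1|^2+|u_2|^2<4Q$, equation \eqref{particle} reads
$$\dot u_1=\frac in2^n\delta z_2^ne^{-int},\qquad\dot u_2=in2^n\delta z_1z_2^{n-1}e^{-it},\qquad u_1(0)=u_2(0)=a.$$
The averaged system is
$$\frac{du_1}{d\tau}=\frac inu_2^n,\qquad\frac{du_2}{d\tau}=in\,u_1\bar u_2^{\,n-1}.$$
It conserves $n^2|u_1|^2+|u_2|^2=Q$. For $P=|u_2|^2$ we compute
$$\frac{dP}{d\tau}=2n\operatorname{Im}(\bar u_1u_2^n),\qquad\frac{d^2P}{d\tau^2}=2P^{n-1}\big(nQ-(n+1)P\big).$$
Thus $P$ starts at $a^2$ with zero derivative, and its second derivative has a positive lower bound while $a^2\le P\le Q/2$. So $P(\tau_0)=Q/2$ for some $\tau_0$. For small $\delta$, the averaging theorem gives a $T\in[\tau_0/\delta-2\pi,\tau_0/\delta]$ with $|z_2(T)|\ge\sqrt{Q/2}-O(\delta)>\rho$. The requirements on the Hessian also hold for small $\delta$.

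It remains to make $V$ quadratic near $z_0$. Let $V_2$ be its second order Taylor polynomial at $z_0$, and subtract $\chi_0((z-z_0)/\epsilon)(V-V_2)$ from $V$, where $\chi_0$ is a fixed cutoff function equal to $1$ near $0$. This multiplies the bound on the third derivatives by a constant depending only on $\chi_0$, which we allow for when choosing $\delta$. The first two derivatives change by $O(\epsilon)$, and not at all near $0$, so the other properties persist for small $\epsilon$.
\end{proof}

Let $f$ have its minimum at $0$. By a \emph{free run} we mean a sequence $x_0,\dots,x_N$ generated by \eqref{alpha} and \eqref{dir} with arbitrary real numbers $\beta_0,\dots,\beta_{N-1}$, such that $\langle g_k,s_k\rangle\neq0$ for $k<N$ and $f(x_0)>\dots>f(x_N)>f(0)$.

\begin{proposition}\label{p3}
Let $V$ be as in Proposition \ref{p2}, and for $x=(w,z)\in\R^2\times\R^2$ set
$$f(x)=\frac K2(w_1^2+2w_2^2)+V(z).$$
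If $K$ is large enough, there is a free run with $x_0=(a,a,a,a)$ and $\|x_N\|>\rho$.
\end{proposition}

\begin{proof}
As $K\to\infty$ we have $K\alpha_0\to5/9$, so $x_1\to(4a/9,-a/9,z_0)$, and $E:=f(x_1)$ satisfies $E/K\to a^2/9$. For large $K$ the functional is quadratic on the segment from $x_0$ to $x_1$, and hence $\langle g_1,s_0\rangle=0$. Consider the equation
\begin{equation}\label{geo}
\ddot x=-c\,\nabla f|_x,\quad c=\frac{\H|_x(\dot x,\dot x)}{\|\nabla f|_x\|^2},\qquad x(0)=x_1,\quad\dot x(0)=\sqrt{2E}\,\frac{s_0}{\|s_0\|}.
\end{equation}
Along its solution $\frac{d^2}{dt^2}f(x)=0$, so $f(x)=E$ and $\|\dot x\|^2=2E$ for all $t$. The solution is a geodesic on the compact level surface $\{f=E\}$, and exists for all time.

We claim that its component $z$ tends to the solution of \eqref{particle}, uniformly on $[0,T]$, as $K\to\infty$. We have $z(0)=z_0+O(1/K)$ and $\dot z(0)=O(K^{-1/2})$. For large $K$, as long as $V(z)\le E/2$, we have
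$$\|\nabla f|_x\|^2\ge2K(E-V(z))\ge KE,\qquad\H|_x(\dot x,\dot x)\le4KE,$$
so $0<c\le4$. Gronwall's inequality for $\ddot z=-c\nabla V|_z$ then bounds $z$ and $\dot z$ up to time $T$, independently of $K$. For large $K$ the condition $V(z)\le E/2$ therefore holds on all of $[0,T]$. Next,
$$\frac d{dt}\langle w,\dot w\rangle=\|\dot w\|^2-2c(E-V(z))=2E(1-c)+O(1),$$
while $|\langle w,\dot w\rangle|\le2E/\sqrt K$. Hence $\int_0^t(1-c)=O(K^{-1/2})$ uniformly on $[0,T]$. Since $\frac d{dt}\nabla V|_z$ is bounded, an integration by parts gives
$$\dot z(t)=-\int_0^t\nabla V|_{z(t')}\,dt'+O(K^{-1/2}),$$
and the claim follows from Gronwall's inequality. We fix $K$ so large that $\|x(T)\|>\rho$.

Put $\lambda=\|s_0\|/\sqrt{2E}$ and $p=\lambda\dot x$, and change time by $d\tau=\lambda c\,dt$. Then \eqref{geo} becomes
\begin{equation}\label{geo2}
\frac{dx}{d\tau}=\frac{\|\nabla f|_x\|^2}{\H|_x(p,p)}\,p,\qquad\frac{dp}{d\tau}=-\nabla f|_x,\qquad(x,p)(0)=(x_1,s_0).
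\end{equation}
For small $h>0$, choose $\beta_0=1/h$ and $\beta_k=1$ for $k\ge1$. With $p_0=s_0$ and $p_k=hs_k$ for $k\ge1$, the iteration reads
$$p_k=p_{k-1}-hg_k,\qquad x_{k+1}=x_k+\ell_kp_k,\qquad\ell_k=\frac{h\|g_k\|^2-e_k}{\H_k(p_k,p_k)},$$
where $e_k=\langle g_k,p_{k-1}\rangle$. Fix a compact neighborhood of the relevant arc of \eqref{geo2} on which $p$ and $\nabla f$ do not vanish. While $(x_k,p_{k-1})$ stays there, Taylor's formula gives
$$e_{k+1}=\langle g_{k+1}-g_k-\ell_kH_kp_k,p_k\rangle=O(\ell_k^2).$$
So $|e_k|\le h$ implies $\ell_k=O(h)$ and $e_{k+1}=O(h^2)$, with constants independent of $k$. As $e_1=0$, we get $e_k=O(h^2)$ by induction. Thus $(x_k,p_{k-1})$ follows Euler's scheme for \eqref{geo2}, with an error $O(h^2)$ per step. By the discrete Gronwall inequality it stays within $O(h)$ of the solution, and for small $h$ we reach $\|x_N\|>\rho$.

Finally, for $1\le k<N$ the number $\ell_k$ is positive and of order $h$, and
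$$f(x_{k+1})-f(x_k)=-\tfrac12\ell_k^2\H_k(p_k,p_k)+O(h^3)<0.$$
The first step is an exact line search along $-g_0$, so we have a free run.
\end{proof}

\begin{proposition}\label{p4}
Let $f$ be smooth on $\R^n$, with positive definite Hessian and minimum at $0$, and let $x_0,\dots,x_N$ be a free run. There are $L\ge1$ and $\xi\in C_c^\infty(\R^{n+1}\setminus\{0\})$, with $\xi$ arbitrarily small in $C^3$, such that BH-CG for
$$F(x,y)=f(x)+\frac L2y^2+\xi(x,y),$$
started at $(x_0,0)$, is arbitrarily close to $(x_N,0)$ after $2N$ steps.
\end{proposition}

\begin{proof}
The conditions defining a free run are open, and the right side of \eqref{beta} depends only on $\beta_0,\dots,\beta_{k-1}$. After an arbitrarily small change of the coefficients we may therefore assume that \eqref{beta} fails for every $k$. We can then define nonzero numbers $t_k$ by $t_0=1$ and
\begin{equation}\label{tk}
\beta_k\H_{k+1}(s_k,s_k)=\H_{k+1}(g_{k+1},s_k)+\frac{t_{k+1}}{t_k}\H_k(s_k,s_k).
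\end{equation}
The points $x_k$ are distinct and nonzero. Fix cutoff functions $\chi_k$, equal to $1$ near $(x_k,0)$, with disjoint supports not containing the origin. We take $\xi=y\sum_k\nu_k\chi_k$, with constants $\nu_k$ to be chosen. Near $(x_k,0)$, the gradient of $F$ is $(\nabla f|_x,\zeta)$ with $\zeta=Ly+\nu_k$, and its Hessian is $H|_x\oplus L$.

The $\nu_k$ will depend on $L$ and on a parameter $\epsilon>0$. We use $\to$ for limits as $L\to\infty$ with $\epsilon$ small and fixed. We write $A\rightsquigarrow A_0$ if $A$ has such a limit and this limit tends to $A_0$ as $\epsilon\to0$. Let $(x,y)$ be iterate number $2k$ of BH-CG and $(s,\sigma)$ its direction. We show by induction that $\nu_k$ can be chosen so that
\begin{equation}\label{ind}
x\rightsquigarrow x_k,\qquad s\rightsquigarrow s_k,\qquad\nu_k\rightsquigarrow0,\qquad\zeta=-\epsilon t_k,\qquad\sigma\to\epsilon t_k.
\end{equation}
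For $k=0$ we take $\nu_0=-\epsilon$. Assume \eqref{ind} for some $k<N$, and write $g$, $H$ and $\H$ for the derivatives of $f$ at $x$. To the right of an arrow $\to$, all symbols stand for their limits. Note that the limits of $\sigma$ and $\langle g,s\rangle$ are nonzero.

The first of the next two steps has length
$$\alpha=-\frac{\langle g,s\rangle+\zeta\sigma}{\H(s,s)+L\sigma^2}=O(1/L),$$
so the point moves by $O(1/L)$. Marking quantities at the new point by primes, we have $\zeta'=\zeta+L\alpha\sigma\to-\langle g,s\rangle/\sigma$. Daniel's coefficient is
$$\beta'=\frac{\H'(g',s)+L\zeta'\sigma}{\H'(s,s)+L\sigma^2}\to-\frac{\langle g,s\rangle}{\sigma^2}.$$
The new direction $(s',\sigma')$ has $s'=-g'+\beta's$, and so $s'/\beta'\rightsquigarrow s_k$. It is conjugate to $(s,\sigma)$, which gives
$$L\sigma'=-\H'(s',s)/\sigma\to-\H(s',s)/\sigma.$$
In particular $\sigma'=O(1/L)$.

The second step therefore has length $\alpha'\to-\langle g,s'\rangle/\H(s',s')$. Denote the resulting point by $(x_+,y_+)$ and set $v=\alpha's'$. Since a step \eqref{alpha} is unchanged when its direction is rescaled, we get $x_+\rightsquigarrow x_{k+1}$. In the limit $L\to\infty$ we have $\langle g+Hv,s'\rangle=0$ and $\beta's=s'+g$, so
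$$Ly_++\nu_k=\zeta'+\alpha'L\sigma'\to-\frac{\langle g+Hv,s\rangle}{\sigma}=\sigma\,\frac{\langle g+Hv,g\rangle}{\langle g,s\rangle}=O(\epsilon).$$
Hence $y_+\to0$, and $\chi_{k+1}=1$ near $(x_+,y_+)$. We set $\nu_{k+1}=-\epsilon t_{k+1}-Ly_+$, which does not affect the steps already taken. Then $\nu_{k+1}\rightsquigarrow0$ and $\zeta_+=-\epsilon t_{k+1}$. Daniel's next coefficient is
$$\beta_+=\frac{\H_+(g_+,s')+\zeta_+L\sigma'}{\H_+(s',s')+L\sigma'^2}\to\frac{\H_+(g_+,s')+(t_{k+1}/t_k)\H(s',s)}{\H_+(s',s')}.$$
By $s'/\beta'\rightsquigarrow s_k$ and \eqref{tk}, we get $\beta_+s'\rightsquigarrow\beta_ks_k$. Therefore
$$s_+=-g_++\beta_+s'\rightsquigarrow s_{k+1},\qquad\sigma_+=-\zeta_++\beta_+\sigma'\to\epsilon t_{k+1}.$$
No direction has vanished, so no restart occurs, and \eqref{ind} holds for $k+1$. The proposition follows by taking first $\epsilon$ small and then $L$ large.
\end{proof}

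\begin{proof}[Proof of Theorem \ref{t4}]
Apply Proposition \ref{p2} with $a=r/3$ and with $M/2$ in place of $M$, and then Propositions \ref{p3} and \ref{p4}. If $\xi$ is small enough in $C^3$, the resulting $F$ has all the properties in the first statement.

For the second statement we may assume that $r<R$. Subadditivity gives $\omega(t)\ge t\,\omega(2R)/(4R)$ for $0\le t\le2R$. Take $F$ as above with $\rho=R$ and $M=\omega(2R)/(4R\mu)$. Then $\mu F$ satisfies Assumption \ref{a1} and has the same iterates as $F$. Now modify $\mu F$ in a small neighborhood of the first iterate outside $\overline B$, so that this iterate becomes a local minimum. Assumption \ref{a1} and the earlier steps are unaffected, and BH-CG stops at that point.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have determined the worst case radius of convergence, over all condition numbers, for the four methods of \cite{CNTW}. For BH-GD, BH-QN and BH-N it is the solution $R$ of \eqref{R}. Truncating the inner loop thus costs speed but places no additional demand on the starting point. For BH-CG the radius is zero, although the method converges on a sublevel set whose height does not depend on the condition number.

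Three questions on BH-CG are not settled here. The best height of the sublevel set is known only up to a factor of about $1.2$ in the Lipschitz case. Theorem \ref{t4} does not say how fast the radius decays with $\kappa$. Finally, Theorem \ref{t3} gives a linear rate and does not decide the superlinear convergence suggested in \cite{CNTW}; the examples of Crowder and Wolfe \cite{CW} and Powell \cite{Pow} indicate that it should not be expected without restarts.

\begin{thebibliography}{99}

\bibitem{CNTW} M. Carlsson, V. Nikitin, E. Troedsson, H. Wendt: The bilinear Hessian for large scale optimization. arXiv:2502.03070 (2025).

\bibitem{Rhe} W.C. Rheinboldt: An adaptive continuation process for solving systems of nonlinear equations. Banach Center Publ. 3, 129--142 (1978).

\bibitem{TW} J.F. Traub, H. Wo\'zniakowski: Convergence and complexity of Newton iteration for operator equations. J. ACM 26, 250--258 (1979).

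\bibitem{Huang} Z. Huang: The convergence ball of Newton's method and the uniqueness ball of equations under H\"older-type continuous derivatives. Comput. Math. Appl. 47, 247--251 (2004).

\bibitem{Dan1} J.W. Daniel: The conjugate gradient method for linear and nonlinear operator equations. SIAM J. Numer. Anal. 4, 10--26 (1967).

\bibitem{DES} R.S. Dembo, S.C. Eisenstat, T. Steihaug: Inexact Newton methods. SIAM J. Numer. Anal. 19, 400--408 (1982).

\bibitem{FG} O.P. Ferreira, M.L.N. Gon\c{c}alves: Local convergence analysis of inexact Newton-like methods under majorant condition. Comput. Optim. Appl. 48, 1--21 (2011).

\bibitem{BBN} R. Bollapragada, R. Byrd, J. Nocedal: Exact and inexact subsampled Newton methods for optimization. arXiv:1609.08502 (2016).

\bibitem{Hanke} M. Hanke: Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems. Numer. Funct. Anal. Optim. 18, 971--993 (1997).

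\bibitem{SRW} O. Smee, F. Roosta, S.J. Wright: First-ish order methods: Hessian-aware scalings of gradient descent. arXiv:2502.03701 (2025).

\bibitem{RB} Q. Rebjock, N. Boumal: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096 (2023).

\bibitem{Tup} N. Tupitsa: CaCuTe meets SESOP: better theory and practice with Lipschitz Hessians. arXiv:2610.06557 (2026).

\bibitem{Dan2} J.W. Daniel: Convergence of the conjugate gradient method with computationally convenient modifications. Numer. Math. 10, 125--131 (1967).

\bibitem{Cohen} A.I. Cohen: Rate of convergence of several conjugate gradient algorithms. SIAM J. Numer. Anal. 9, 248--259 (1972).

\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e: Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd edn. Birkh\"auser (2008).

\bibitem{Saad} Y. Saad: Iterative Methods for Sparse Linear Systems, 2nd edn. SIAM (2003).

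\bibitem{SVM} J.A. Sanders, F. Verhulst, J. Murdock: Averaging Methods in Nonlinear Dynamical Systems, 2nd edn. Springer (2007).

\bibitem{CW} H. Crowder, P. Wolfe: Linear convergence of the conjugate gradient method. IBM J. Res. Dev. 16, 431--433 (1972).

\bibitem{Pow} M.J.D. Powell: Some convergence properties of the conjugate gradient method. Math. Program. 11, 42--49 (1976).

\end{thebibliography}

\end{document}
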